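# Retrieval with $\ell_p$ Distances: Expressive Power and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study models that place users and items in $\mathbb R^d$ and rank items by their $\ell_p$ distance to a user, and we determine how the exponent $p$ affects what such a model can express. First, we prove that a dot product can replace the $\ell_p$ distance at polynomial cost if and only if $p$ is an even integer or infinite. For $p=1$, the replacement can require dimension $2^{\Omega(\sqrt d)}$. Second, we compare every pair of exponents and show that, up to polynomial overhead, there are exactly three classes of models. Third, for odd $p$, we show that learning an embedding of $n$ points from triplet comparisons has VC dimension $\Theta(\min\{nd\log(2d),n^2\})$, which closes a gap left by Alon et al. Finally, we prove that $\ell_1$ models are equivalent to one-hidden-layer neural scorers up to a logarithmic factor. We also raise the sign-rank lower bound for linear-size depth-two threshold circuits on $N$ bits from $2^{\Omega(N^{1/4})}$ to $2^{\Omega(\sqrt N)}$.

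## 1 Introduction

In embedding-based retrieval, objects are mapped to vectors, and a fixed function of two vectors decides which objects match. The approach is used in recommender systems [HYC+17], document search [WBNL25] and knowledge graphs [BUG+13]. We use a recommender system as our running example. There is a finite set $X$ of users, a finite set $Y$ of items, and a relevance matrix $R\in\{-1,1\}^{X\times Y}$, where $R_{xy}=1$ means that user $x$ likes item $y$. The goal is to find short vectors $u(x)$ and $v(y)$ under which each user's liked items are ranked ahead of all other items.

**Dot-product models:** The usual choice is to rank by $\langle u(x),v(y)\rangle$. Let $\dim_{\rm dot}(R)$ be the least dimension in which, for each user, every liked item can be given a strictly larger dot product than every disliked item. The *sign-rank* of $R$ is the least rank of a real matrix with sign pattern $R$. Subtracting a threshold from each row shows that
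$$\text{sign-rank}(R)-1\le \dim_{\rm dot}(R)\le \text{sign-rank}(R). \tag{1}$$
Sign-rank has therefore been used to establish limits on linear classifiers [BES02] and on single-vector retrieval [WBNL25].

**Distance models:** Another choice is to rank by $\|u(x)-v(y)\|_p$ for some $p\in[1,\infty]$. An *$\ell_p$ model* for $R$ is an assignment of vectors in which each user is strictly closer to every liked item than to every disliked item. Let $\dim_p(R)$ be the least dimension of such a model.

We also keep track of numerical precision. For integers $d,b\ge1$, let $\mathbb C_p(d,b)$ be the set of relevance matrices, of any size, that have an $\ell_p$ model in $[0,1]^d$ in which the liked items are closer by a margin of at least $2^{-b}$. The cost of replacing the $\ell_p$ distance by the $\ell_q$ distance is
$$D_{p\to q}(d,b):=\sup_{R\in\mathbb C_p(d,b)}\dim_q(R),$$
and $D_{p\to{\rm dot}}(d,b)$ is defined in the same way.

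**Does the exponent matter?** Euclidean and dot-product models are interchangeable, so the sign-rank limits apply to both. Experiments suggest that other norms can behave differently [TZRS23]. Known dimension bounds for ordinal embedding [BL05, ACFY24] concern the worst data set of a given size, and do not compare two norms on the same data. To our knowledge, it has been open whether any $\ell_p$ distance escapes the sign-rank limit by more than a polynomial factor.

The statistical version of the question has also been open. Alon et al. [AAE+24] determined the sample complexity of learning $\ell_p$ embeddings from comparisons when $p$ is even. Their bounds for odd $p$ differ by a logarithmic factor.

The answers to both questions are governed by the *level* of the exponent:
$$\operatorname{lev}(p):=\begin{cases}0&\text{if }p=\infty,\\ 1&\text{if }p\in\{2,4,6,\dots\},\\ 2&\text{otherwise.}\end{cases}$$

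**Outline and main contributions:** In Section 2, we show that exactly the exponents of level two escape the sign-rank limit. We then show that $D_{p\to q}$ is polynomially bounded if and only if $\operatorname{lev}(p)\le\operatorname{lev}(q)$, and we determine the sample complexity for odd $p$. Section 3 relates these models to neural scorers and threshold circuits. Section 4 contains the proofs, and Section 5 discusses limitations and open problems.

## 2 Main results on $\ell_p$ models

Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are positive and depend only on the exponents involved. Their values may change between occurrences. Logarithms are to base two.

### 2.1 Replacing a distance by a dot product

**Theorem 1.** *(a) If $\operatorname{lev}(p)\le1$, then $\dim_{\rm dot}(R)\le C\dim_p(R)$ for every $R$.*

*(b) If $\operatorname{lev}(p)=2$, then for all $d,b\ge1$,*
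$$c\,2^{\,c\min\{b,\,d^{\gamma}\}}\;\le\; D_{p\to{\rm dot}}(d,b)\;\le\;3d^2\,2^b,$$
*where $\gamma=1/2$ if $p$ is an odd integer and $\gamma=1/3$ otherwise.*

The proof is in Section 4.1. Part (a) and the upper bound in part (b) follow from standard feature maps. The lower bound is the new part.

**Sharpness in the precision:** The upper bound comes from quantizing each coordinate and encoding it as a one-hot vector. When $\log d\le b\le d^\gamma$, the two bounds give $D_{p\to{\rm dot}}(d,b)=2^{\Theta(b)}$. In this range, no feature map improves on one-hot encoding by more than a constant factor in the exponent.

**Link to past work:** The score $\sum_k|u_k-v_k|^p$ is a sum of convex terms with positive coefficients. The main step of our construction shows that a term with a negative coefficient can be simulated by a few positive ones. A related sign constraint arises for restricted Boltzmann machines, where Martens et al. [MCPZ13] used cancellation among convex units to represent symmetric functions. Even exponents are exceptional here because $|t|^p$ is then a polynomial, as in the theory of $L^p$ isometries [Rud76].

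### 2.2 Replacing one distance by another

**Theorem 2.** *Let $p,q\in[1,\infty]$ and $d,b\ge1$.*

*(a) If $\operatorname{lev}(p)\le\operatorname{lev}(q)$, then $D_{p\to q}(d,b)\le C\,d\,(b+\log d)^6$.*

*(b) If $\operatorname{lev}(p)>\operatorname{lev}(q)$, then $D_{p\to q}(d,b)\ge c\,2^{\,c\min\{b,\,d^{1/3}\}}$.*

The proof is in Section 4.2.

**Interpretation as a trichotomy:** The three levels form a strict hierarchy, and exponents of the same level simulate one another. For example, the exponents $1$, $2.01$ and $3$ are equivalent. Each is exponentially stronger than $2$ and $4$, which are in turn exponentially stronger than $\infty$. For isometric embedding, $\ell_\infty$ is the universal host space. For retrieval with short vectors, it is the weakest member of the family.

### 2.3 Sample complexity

We now turn to the learning problem of Alon et al. [AAE+24]. An embedding $f:[n]\to\mathbb R^d$ labels a triplet $(i,j,k)$ of distinct points according to whether
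$$\|f(i)-f(j)\|_p<\|f(i)-f(k)\|_p.$$
Let $V_p(n,d)$ be the VC dimension of this class of labelings. At fixed accuracy and confidence, it determines the number of labeled triplets needed for learning, up to constant factors.

**Theorem 3.** *Let $n\ge3$ and $d\ge1$. If $\operatorname{lev}(p)=2$, then*
$$V_p(n,d)\ge c\min\{nd\log(2d),\,n^2\}.$$
*If $p$ is an odd integer, then also $V_p(n,d)\le C\min\{nd\log(2d),\,n^2\}$.*

The proof is in Section 4.3.

**Link to past work:** Alon et al. proved that $V_p(n,d)=\Theta(\min\{nd,n^2\})$ for even $p$. For odd $p$, they proved the same lower bound and the upper bound $O(\min\{nd\log n,n^2\})$, which they improved to $O(n)$ for constant $d$. Theorem 3 shows that an extra factor is necessary for odd $p$, and that this factor is $\log d$. As in Maass's superlinear bound for threshold networks [Maa94], each real parameter in our construction stores logarithmically many bits.

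## 3 Properties of level-two models

### 3.1 Comparing $\ell_1$ models and neural scorers

A common alternative to the dot product is a neural network applied to the concatenated user and item features [HLZ+17, RKZA20]. With one hidden layer of $m$ rectified linear units, the score has the form
$$F(x,y)=\sum_{j=1}^m c_j\max\{0,\;a_j(x)-a_j'(y)\}, \tag{2}$$
where the numbers $c_j$ and the functions $a_j,a_j'$ are arbitrary. An $\ell_1$ distance in dimension $d$ has this form with $m=2d$. The converse holds up to a logarithmic factor, with no assumption on precision.

**Proposition 1.** *Suppose that there are $N\ge2$ items. For every score of the form (2), there are vectors of dimension $O(m\log N)$ and a constant $\theta$ such that*
$$F(x,y)=\|u(x)-v(y)\|_1-\theta\quad\text{for all }x,y.$$
*For some score with $m=2$, dimension $\log N$ is necessary even to preserve each user's strict preferences.*

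### 3.2 Thresholds of equality tests

The hard matrix behind Theorem 1 is a weighted vote over a short list of equalities.

**Proposition 2.** *For every integer $k\ge1$, there are integers $n=O(k)$ and $M=2^{O(k)}$, and integer weights $|w_i|\le64^k$, such that the matrix*
$$R_{xy}=\operatorname{sign}\Big(\tfrac12+\sum_{i=1}^n w_i\mathbf 1\{x_i=y_i\}\Big),\qquad x,y\in\{0,\dots,M-1\}^n, \tag{3}$$
*has sign-rank at least $2^k/5$.*

Each equality is a difference of two threshold functions, and the inputs have $O(k^2)$ bits. Hence some depth-two threshold circuit with $N$ inputs and $O(\sqrt N)$ gates has sign-rank $2^{\Omega(\sqrt N)}$. The best earlier bound that we know is $2^{\Omega(N^{1/4})}$, proved by Chattopadhyay and Mande [CM18] for a decision list of equalities.

Like them, we combine Forster's method [For02] with a bound on sign-representing polynomials. We replace their decision list by a halfspace of the modular type studied by Sherstov [She21], and we show that its sign-representing polynomials must be exponentially small at the origin.

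## 4 Proofs

Fix a finite exponent $p$ and write $\varphi(t)=|t|^p$. A function $F$ on $X\times Y$ is *$(D,\epsilon)$-representable* if there are maps $u,v$ into $\mathbb R^D$ and a constant $\theta$ such that
$$\big|\,\|u(x)-v(y)\|_p^p-\theta-F(x,y)\,\big|\le\epsilon\quad\text{for all }x,y.$$
When two functions are added, their dimensions and errors add. Multiplying a function by $\lambda\ge0$ multiplies its error by $\lambda$ and its coordinates by $\lambda^{1/p}$.

We use two elementary facts.

* **(F1)** For integers $i\ge p$, we have $|\binom pi|\le1$. This is clear for $i=\lceil p\rceil$, and the ratio $|p-i|/(i+1)$ of successive terms is at most one.
* **(F2)** If a function $\psi$ on an infinite set $I\subseteq\mathbb R$ is not a polynomial, then for every $J$ there are $J+2$ nodes $c_a\in I$ and weights $\lambda_a$ such that $\sum_a\lambda_ac_a^j=0$ for $0\le j\le J$ and $\sum_a\lambda_a\psi(c_a)=1$. To see this, interpolate $\psi$ at $J+1$ nodes, and normalize the interpolation error at a further node where it is nonzero.

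All the quantities $D_{p\to q}$ and $D_{p\to{\rm dot}}$ are at least one. In their lower bounds, we may therefore assume that $\min\{b,d\}$ exceeds a constant.

### 4.1 Proof of Theorem 1

**Part (a).** Take an $\ell_p$ model of dimension $d$. If $p$ is even, the binomial theorem writes $-\|u-v\|_p^p$ as a dot product in dimension $(p+1)d$. If $p=\infty$, the sum
$$\sum_k\big(e^{t(u_k-v_k)}+e^{t(v_k-u_k)}\big)$$
is a dot product in dimension $2d$. It lies between $e^{t\|u-v\|_\infty}$ and $2d\,e^{t\|u-v\|_\infty}$. For large $t$, its negative therefore ranks the liked items first.

**Upper bound in part (b).** Round each item coordinate to a grid $G\subset[0,1]$ of mesh $2^{-b}/(2d)$. Distances change by at most $2^{-b}/4$, so we still have a model for $R$. The identity
$$\|u-v\|_p^p=\sum_k\sum_{g\in G}|u_k-g|^p\,\mathbf 1\{v_k=g\}$$
then gives a dot-product model of dimension $d|G|\le3d^22^b$.

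**Lower bound in part (b).** An *equality test on $L$ bits* is a function $\mathbf 1\{\alpha(x)=\beta(y)\}$, where $\alpha$ and $\beta$ take values in $\{0,\dots,2^L-1\}$.

**Lemma 1.** *Let $\operatorname{lev}(p)=2$, $L\ge1$ and $|w|\le2^L$. Then $w$ times an equality test on $L$ bits is $(CL^2,2^{-L})$-representable, with coordinates of magnitude at most $2^{CL}$. If $p$ is an odd integer, dimension $CL$ suffices.*

Take the matrix $R$ of Proposition 2, whose proof in Section 4.5 is independent of this section. Choose $L=O(k)$ such that $2^L\ge\max\{M,64^k,4n\}$. Apply Lemma 1 to each function $-w_i\mathbf 1\{x_i=y_i\}$ and add the results. This gives vectors of dimension $O(k^{1/\gamma})$ such that
$$\Big|\,\|u(x)-v(y)\|_p^p-\theta+\sum_iw_i\mathbf 1\{x_i=y_i\}\Big|\le\tfrac14.$$
The sum is at least $0$ for liked pairs and at most $-1$ for disliked pairs. The $p$-th powers of the corresponding distances are therefore separated by $1/2$.

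All coordinates and distances are at most $2^{O(k)}$. By the mean value theorem, the distances themselves are separated by $2^{-O(k)}$. This remains true after we translate and scale the vectors into the unit cube. Hence $R\in\mathbb C_p(d,b)$ whenever $d\ge Ck^{1/\gamma}$ and $b\ge Ck$. By (1), we have $\dim_{\rm dot}(R)\ge2^k/5-1$. Taking the largest admissible $k$ proves the claim.

**Proof of Lemma 1.** For a finitely supported probability measure $\mu$ on $[-1,1]$, define
$$\varphi_\mu(\Delta):=\int\varphi(\Delta+s)\,d\mu(s),\qquad\Delta\in\mathbb Z.$$
The function $\varphi_\mu(\alpha-\beta)$ is exactly representable with one coordinate for each atom of $\mu$. The next lemma represents its negative.

**Lemma 2.** *For all integers $J\ge p$ and $L\ge0$, and every such $\mu$, the function $-\varphi_\mu(\alpha-\beta)$ on $\{0,\dots,2^L-1\}^2$ is*
$$\big(3L(J+4),\;2^{(p+2)L-J}\big)\text{-representable},$$
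*with coordinates of magnitude at most $8^L$. If $p$ is an integer, the error is zero.*

Since $p$ is not an even integer, $\varphi$ is not a polynomial on $[-1,1]$. Apply (F2) with $J=\lceil p\rceil$ and normalize the positive and negative parts of the weights. This gives finitely supported probability measures $\nu_+$ and $\nu_-$ with equal moments up to order $\lceil p\rceil$, and with
$$\kappa:=\int\varphi\,d(\nu_+-\nu_-)\ne0.$$
By swapping the measures if needed, we may assume that $w/\kappa\ge0$.

For $0<h\le1/2$, let $\mu_\pm$ be the image of $\nu_\pm$ under $s\mapsto hs$. The difference $\varphi_{\mu_+}-\varphi_{\mu_-}$ equals $\kappa h^p$ at $\Delta=0$. For $\Delta\ne0$, expand $|\Delta|^p(1+hs/\Delta)^p$ in a binomial series. The terms up to order $\lceil p\rceil$ cancel, so (F1) gives
$$|\varphi_{\mu_+}(\Delta)-\varphi_{\mu_-}(\Delta)|\le2\sum_{i>\lceil p\rceil}h^i\le4h^{p+1}.$$
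With $\lambda=w/(\kappa h^p)\ge0$, it follows that
$$\big|\,w\mathbf 1\{\Delta=0\}-\lambda\varphi_{\mu_+}(\Delta)+\lambda\varphi_{\mu_-}(\Delta)\,\big|\le4|w|h/|\kappa|.$$
Choose $h=2^{-CL}$ so that the right side is at most $2^{-L-1}$. Then $\lambda\le2^{O(L)}$.

The term $\lambda\varphi_{\mu_+}$ needs $O(1)$ coordinates. For the term $-\lambda\varphi_{\mu_-}$, apply Lemma 2 with $J=O(L)$ large enough that $\lambda2^{(p+2)L-J}\le2^{-L-1}$. If $p$ is an integer, take $J=p$ instead. The stated bounds follow. ∎

**Proof of Lemma 2.** We use induction on $L$. For $L=0$, the function is constant. For $L\ge1$, we first reduce the number of atoms and then remove one binary digit.

*Reducing the number of atoms.* By Carathéodory's theorem in $\mathbb R^{J+3}$, there is a probability measure $\nu$ on $[-1,1]$, with at most $J+4$ atoms, that has the same moments as $\mu$ up to order $J$ and satisfies $\varphi_\nu(\Delta)=\varphi_\mu(\Delta)$ for $\Delta\in\{-1,0,1\}$. For $|\Delta|\ge2$, the binomial series and (F1) give
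$$|\varphi_\nu(\Delta)-\varphi_\mu(\Delta)|\le2\sum_{i>J}\Big|\binom pi\Big|\,|\Delta|^{p-i}\le2^{p+1-J}.$$
The sum vanishes if $p$ is an integer.

*Removing one digit.* Let $\alpha^0=\alpha$, and let $\alpha^1$ be $\alpha$ with its last binary digit flipped. Define $\beta^0,\beta^1$ in the same way, and set $\Delta'=\lfloor\alpha/2\rfloor-\lfloor\beta/2\rfloor$. Whatever the last digits are, the four differences $\alpha^i-\beta^j$ are $2\Delta'$, $2\Delta'$, $2\Delta'+1$ and $2\Delta'-1$, in some order.

Let $\mu'$ be the law of $(s+\sigma)/2$, where $s\sim\nu$ and $\sigma$ is an independent uniform draw from the list $(0,0,1,-1)$. Then $\mu'$ is supported on $[-1,1]$, and
$$-\varphi_\nu(\alpha-\beta)=\sum_{(i,j)\ne(0,0)}\varphi_\nu(\alpha^i-\beta^j)\;-\;2^{p+2}\varphi_{\mu'}(\Delta').$$
The three positive terms need at most $3(J+4)$ coordinates, each of magnitude at most $2^L$. The induction hypothesis applies to the last term, and its coordinates are multiplied by $2^{(p+2)/p}\le8$.

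The errors satisfy $E_0=0$ and $E_L\le2^{p+1-J}+2^{p+2}E_{L-1}$. Summing this geometric series gives $E_L\le2^{(p+2)L-J}$. ∎

### 4.2 Proof of Theorem 2

**Part (a).** The case $p=q=\infty$ is trivial. The remaining pairs are covered by three cases.

*Case I: $\operatorname{lev}(p)\le1$ and $1<q<\infty$.* By Theorem 1(a), it suffices to show that $\dim_q(R)\le\dim_{\rm dot}(R)+1$. Given a dot-product model $a(x),a'(y)$, set $u_k=1+\eta a_k$ and $v_k=\eta a'_k$. As $\eta\to0$, Taylor's theorem gives
$$\|u(x)-v(y)\|_q^q=A_\eta(x)+B_\eta(y)-q(q-1)\eta^2\langle a(x),a'(y)\rangle+O(\eta^3)$$
for some functions $A_\eta$ and $B_\eta$. Here the remainder constant depends on the given model. Append a coordinate that equals $0$ for users and $(\max B_\eta-B_\eta(y))^{1/q}$ for items. This replaces $B_\eta(y)$ by a constant. For small $\eta$, we obtain an $\ell_q$ model.

*Case II: $p=\infty$ and $q=1$.* Let $\rho$ be the largest distance from a given user to a liked item, or zero if there is none. Then
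$$\sum_k\big(|u_k+\rho-v_k|+|u_k-\rho-v_k|\big)=2\sum_k\max\{\rho,|u_k-v_k|\}.$$
The left side is an $\ell_1$ distance in dimension $2d$. It equals $2d\rho$ when $\|u-v\|_\infty\le\rho$, and is larger otherwise.

*Case III: $p<\infty$ and $\operatorname{lev}(q)=2$.* We use the following lemma, whose dyadic decomposition is that of the fast multipole method [GR87].

**Lemma 3.** *For $L\ge3$, the function $|\alpha-\beta|^p$ on $\{0,\dots,2^L-1\}^2$ is within $2^{-L}$ of a linear combination of $O(L^4)$ equality tests on $L+1$ bits, with coefficients of magnitude at most $2^{O(L)}$.*

Set $L=b+\lceil\log d\rceil+3$. Multiply all vectors of the given model by $2^L-1$ and round them to integer vectors $\alpha(x),\beta(y)$. Rounding changes each distance by at most $d$, so the new margin is at least $(2^L-1)2^{-b}-2d\ge1$. Since $(t+1)^p-t^p\ge1$ for $t\ge0$, the score $\sum_k|\alpha_k(x)-\beta_k(y)|^p$ also has margin at least one.

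Apply Lemma 3 to each summand. Then apply Lemma 1, with exponent $q$ and with a large constant multiple of $L$, to each equality test. Each summand becomes $(O(L^6),2^{1-L})$-representable with exponent $q$. The total error is at most $2^{1-L}d<1/2$, so we obtain an $\ell_q$ model of dimension $O(dL^6)$.

**Part (b).** If $q$ is even and $\operatorname{lev}(p)=2$, combine the two parts of Theorem 1.

It remains to treat $q=\infty$ and $p<\infty$. Let $k=\min\{b,d\}$ and $X=Y=\{0,1\}^k$, and let user $x$ like every item except $x$. Set $u(x)=\mathbf 1-x$ and $v(y)=y$. The margin is at least
$$k^{1/p}-(k-1)^{1/p}\ge\frac1{pk},$$
which is at least $2^{-b}$ once $b$ exceeds a constant. Thus $R\in\mathbb C_p(d,b)$.

Now take any $\ell_\infty$ model of $R$ in dimension $D$. For each $x$, choose a coordinate $j$ and a sign $s$ with $\|u(x)-v(x)\|_\infty=s\,(v_j(x)-u_j(x))$. Every other item is strictly closer to $u(x)$, so $x$ is the unique maximizer of $y\mapsto s\,v_j(y)$. Distinct users thus have distinct pairs $(j,s)$, and $2D\ge2^k$. ∎

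**Proof of Lemma 3.** Write $\alpha_j=\lfloor\alpha/2^j\rfloor$, $\beta_j=\lfloor\beta/2^j\rfloor$ and $\Delta_j=\alpha_j-\beta_j$. We have $\Delta_L=0$ and $|\Delta_j-2\Delta_{j+1}|\le1$. Hence either $|\Delta_0|\le1$, or there is a unique $j$ with $|\Delta_j|\in\{2,3\}$ and $|\Delta_{j+1}|\le1$, but not both. Moreover, $\Delta_{j+1}$ is determined by $\Delta_j$ and the parity of $\alpha_j$.

The pairs $(\alpha,\beta)$ are therefore partitioned into the three cells $\{\Delta_0=t\}$ with $|t|\le1$, and at most $8L$ cells of the form
$$\{\alpha_j=\beta_j+t,\ \ \alpha_j\equiv s\ (\mathrm{mod}\ 2)\},\qquad |t|\in\{2,3\}.$$
The function is constant on each of the first three cells. On any other cell, set $a=\alpha/2^j-\alpha_j$ and $a'=\beta/2^j-\beta_j$. Then
$$|\alpha-\beta|^p=(2^j|t|)^p\Big(1+\frac{a-a'}{t}\Big)^p,\qquad\Big|\frac{a-a'}t\Big|\le\frac12.$$

By (F1), truncating the binomial series at a suitable order $K=O(L)$ causes error at most $2^{-L-1}$. The truncated series has the form $\sum_{i\le K}a^iP_i(a')$, where $|P_i(a')|\le2^{O(L)}$. Round both factors in each term to $O(L)$ binary digits, at a total further error of $2^{-L-1}$, and write their positive and negative parts in binary. The result is a linear combination of $O(L^3)$ products $f(\alpha)f'(\beta)$ of $\{0,1\}$-valued functions.

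The product of $f(\alpha)f'(\beta)$ with the indicator of the cell is an equality test. Indeed, compare $\alpha_j$ with $\beta_j+t$ after two substitutions. Replace the former by a special symbol if $f(\alpha)=0$ or its parity is wrong. Replace the latter by a different special symbol if $f'(\beta)=0$. At most $2^L+8\le2^{L+1}$ symbols occur. Summing over the disjoint cells proves the lemma. ∎

### 4.3 Proof of Theorem 3

**Lower bound.** The next lemma stores a permutation of $[T]$ in $O(T)$ coordinates and reads it with distance comparisons.

**Lemma 4.** *Let $\operatorname{lev}(p)=2$, $A=\lceil p\rceil+2$ and $T\ge2$. In $\mathbb R^{AT+1}$ there are a point $v_0$, points $u(\pi)$ indexed by the permutations of $[T]$, and points $v(i,g)$ indexed by $i\in[T]$ and $g:[T]\to\{-1,1\}$, such that*
$$\operatorname{sign}\big(\|u(\pi)-v_0\|_p-\|u(\pi)-v(i,g)\|_p\big)=g(\pi^{-1}(i)).$$

Suppose first that $d\ge2A+1$, and let $T=2^J$ be the largest power of two with $AT+1\le d$. Let $g_j(s)$ encode the $j$-th binary digit of $s-1$. The labels of the $TJ$ points $v(i,g_j)$ determine $\pi$. These points therefore receive $T!\ge2^{TJ/2}$ different labelings.

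If no subset of more than $TJ/10$ of them were shattered, Sauer's lemma [Sau72] would allow at most $(10e)^{TJ/10}<2^{TJ/2}$ labelings. Hence some subset of size $V\ge TJ/10\ge c\,d\log(2d)$ is shattered.

Keep $V'=\min\{V,\lfloor(n-1)/2\rfloor\}$ points of this subset, together with $v_0$. Use the other $n-V'-1$ points as anchors. Each anchor can be placed at any $u(\pi)$, independently of the others. The $V'(n-V'-1)$ triplets of the form (anchor, kept point, $v_0$) are therefore shattered, which proves the bound.

If $d\le2A$, it suffices to note that $V_p(n,d)\ge n-2$. This follows by placing $n-2$ anchors near either of two fixed points on a line.

**Upper bound.** We use the following form of Warren's theorem [GJ95]. For $s\ge\ell$, any $s$ polynomials of degree at most $k$ in $\ell$ real variables take at most $(8eks/\ell)^\ell$ sign patterns in $\{-1,0,1\}^s$.

Suppose that $m\ge nd$ triplets are shattered. They involve at most $2md$ coordinate differences, which take at most $(16em/n)^{nd}$ sign patterns. Fix one pattern. Since $p$ is an integer, each label is then determined by the sign of a polynomial of degree at most $p$, so there are at most $(8epm/(nd))^{nd}$ labelings. With $t=m/(nd)$, we obtain
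$$2^t\le128e^2p\,d\,t^2,$$
and hence $t\le C\log(2d)$.

Finally, $V_p(n,d)\le n^2$, as observed in [AAE+24]. The pairs compared from a single anchor in a shattered set cannot contain a cycle, because some labeling would then force a distance to be smaller than itself. ∎

**Proof of Lemma 4.** The derivative $\varphi'$ is not a polynomial on $[-1,1]\setminus\{0\}$. Apply (F2) to it with $J=\lceil p\rceil$, obtaining nonzero nodes $c_a$ and weights $\lambda_a$ for $a\in[A]$. For $0<h\le1/2$, define
$$K_h(\Delta):=h^{1-p}\sum_a\lambda_a\varphi'(\Delta+hc_a),\qquad\Delta\in\mathbb Z.$$
By homogeneity, $K_h(0)=1$. For fixed $\Delta\ne0$, the Taylor terms up to order $\lceil p\rceil$ cancel, so $K_h(\Delta)\to0$ as $h\to0$. Fix $h$ such that $|K_h(\Delta)|\le1/(2T)$ whenever $0<|\Delta|<T$.

Index $AT$ coordinates by $(s,a)\in[T]\times[A]$, and set
$$u(\pi)_{s,a}=\pi(s)+hc_a,\qquad v(i,g)_{s,a}=i+\eta\,h^{1-p}\lambda_a\,g(s).$$
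None of the numbers $\pi(s)-i+hc_a$ is zero, so $\varphi$ is smooth at each of them. As $\eta\to0$,
$$\|u(\pi)-v(i,g)\|_p^p=\sum_{s,a}\varphi(\pi(s)-i+hc_a)-\eta\sum_sg(s)K_h(\pi(s)-i)+o(\eta).$$
Because $\pi$ is a permutation, the first sum does not depend on $\pi$. Call it $B_i$. The second sum is within $1/2$ of $g(\pi^{-1}(i))$.

Let $\theta=\max_iB_i$. Append a coordinate that equals $0$ for $u(\pi)$ and $(\theta-B_i)^{1/p}$ for $v(i,g)$. Define $v_0$ by the same formulas with $i=1$ and $g\equiv0$. Then $\|u(\pi)-v_0\|_p^p=\theta$ for every $\pi$, and the claim holds for all small $\eta>0$. ∎

### 4.4 Proof of Proposition 1

**Upper bound.** Write $\max\{0,t\}=(t+|t|)/2$. The linear parts of the units add up to a function $A(x)+B(y)$. For large $K$, this equals $|K+A(x)+B(y)|-K$, which needs one coordinate. Each absolute value with a nonnegative coefficient also needs one coordinate.

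It remains to represent a term $-|a(x)-a'(y)|$. Define integers in $\{0,\dots,2N\}$ by
$$\alpha(x)=2\,\#\{y':a'(y')\le a(x)\},\qquad\beta(y)=2\,\#\{y':a'(y')<a'(y)\}+1.$$
Then $\alpha-\beta\ge1$ when $a\ge a'$, and $\alpha-\beta\le-1$ otherwise. For $K\ge\max|a-a'|$, it follows that
$$-|a-a'|=\big|(K\alpha-a)-(K\beta-a')\big|-K|\alpha-\beta|.$$
The first term needs one coordinate. By Lemma 2, with $p=J=1$ and $\mu$ the point mass at zero, the second is exactly representable with $O(\log N)$ coordinates.

**Lower bound.** Let $X=Y=[N]$ and $F(x,y)=-|x-y|$, which has the form (2) with $m=2$. Suppose that $\delta(x,y)=\|u(x)-v(y)\|_1$ preserves the strict preferences in dimension $D$. Then $\delta(x,x)>\delta(x,y)$ for all $y\ne x$.

Choose $s_x\in\{-1,1\}^D$ with $\delta(x,x)=\langle s_x,u(x)-v(x)\rangle$. If $s_x=s_y=s$ for some $x\ne y$, then
$$\delta(x,x)+\delta(y,y)=\langle s,u(x)-v(y)\rangle+\langle s,u(y)-v(x)\rangle\le\delta(x,y)+\delta(y,x),$$
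which is a contradiction. Hence $2^D\ge N$. ∎

### 4.5 Proof of Proposition 2

For a function $P$ on $\{0,1\}^n$, let $\|P\|$ be the sum of the absolute values of the coefficients of its multilinear expansion. This norm is submultiplicative.

**Lemma 5.** *For every $k\ge1$ and $n=2000k$, there are integers $|w_i|\le64^k$ with the following property. If $P(\zeta)$ has the sign of $\frac12+\langle w,\zeta\rangle$ for all $\zeta\in\{0,1\}^n$, then $P(0)\le2^{1-k}\|P\|$.*

Take these weights, set $M=2^{k+1}n$, and let $r$ be the sign-rank of the matrix (3). Choose vectors $u_x,v_y\in\mathbb R^r$ whose inner products have the signs $R_{xy}$. After a small perturbation, any $r$ of the vectors $u_x$ are linearly independent.

Forster's theorem [For02] states that for any such finite family of at least $r$ vectors, there is an invertible matrix $A$ for which the unit vectors $Au_x/\|Au_x\|_2$ have average outer product $I/r$. Apply $A$ to the $u_x$ and $A^{-T}$ to the $v_y$, and normalize all vectors. The signs are unchanged, and for independent uniform $x,y$,
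$$\mathbb E\,|\langle u_x,v_y\rangle|\ge\mathbb E\,\langle u_x,v_y\rangle^2=1/r. \tag{4}$$

Let $\zeta_i=\mathbf 1\{x_i=y_i\}$, and define $P(\zeta)=\mathbb E[\langle u_x,v_y\rangle\mid\zeta]$. This function has the sign of $\frac12+\langle w,\zeta\rangle$.

To bound its norm, expand $u$ and $v$ in the characters of $\mathbb Z_M^n$. Given $\zeta$, the point $x$ is uniform, and $y-x$ is independent of $x$ with independent coordinates. Coordinate $i$ of $y-x$ is zero if $\zeta_i=1$, and is uniform on the nonzero residues otherwise. A nontrivial character of $\mathbb Z_M$ has mean $-1/(M-1)$ on the nonzero residues. Therefore
$$P(\zeta)=\sum_{\chi\in\mathbb Z_M^n}\langle\hat u_\chi,\hat v_\chi\rangle\prod_{i:\chi_i\ne0}\frac{M\zeta_i-1}{M-1}.$$
Parseval's identity and the Cauchy–Schwarz inequality give $\sum_\chi|\langle\hat u_\chi,\hat v_\chi\rangle|\le1$. Since $M\ge4n$,
$$\|P\|\le\Big(\frac{M+1}{M-1}\Big)^n\le e^{2/3}\le2.$$

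The inner product $\langle u_x,v_y\rangle$ is positive when $\zeta=0$, and $\mathbb P(\zeta\ne0)\le n/M$. Combining (4) with Lemma 5 yields
$$\frac1r\le P(0)+\frac nM\le4\cdot2^{-k}+2^{-k-1}\le5\cdot2^{-k},$$
as claimed.

**Proof of Lemma 5.** Let $Q=64^k$ and $m=500k$. We choose the weights, eliminate $3m$ of the variables, show that the resulting function has small mean under a range of product measures, and extrapolate to the origin.

*Choosing the weights.* There are $z_1,\dots,z_m\in\{0,\dots,Q-1\}$ such that
$$\sum_{i=1}^m\cos(2\pi az_i/Q)\le m/2\qquad\text{for }a=1,\dots,Q-1. \tag{5}$$
Indeed, for independent uniform $z_i$, Hoeffding's inequality bounds the probability of failure by $Qe^{-m/8}<1$. Write $\zeta=(\xi,\xi')\in\{0,1\}^m\times\{0,1\}^{3m}$, and define $w$ by
$$\langle w,\zeta\rangle=\langle z,\xi\rangle-Q\sum_j\xi'_j.$$
Normalize $P$ so that $\|P\|=1$. Write $P=\sum_{S,T}c_{S,T}\,\xi_S\,\xi'_T$, where $\xi_S=\prod_{i\in S}\xi_i$.

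*Eliminating $\xi'$.* We use the symmetrization of Minsky and Papert [MP69]. For $0\le j\le m$, set
$$h_j(t)=\prod_{i=0}^{j-1}\frac{t-i}{3m-i},\qquad H(\xi,t)=\sum_{S}\sum_{|T|\le m}c_{S,T}\,\xi_S\,h_{|T|}(t).$$
For an integer $t\in[0,m]$, the value $H(\xi,t)$ is the average of $P(\xi,\xi')$ over all $\xi'$ with exactly $t$ ones. On $[0,m]$, each factor of $h_j$ has magnitude at most $1/2$ and derivative at most $1/(2m)$. Hence $H(\xi,\cdot)$ is $1$-Lipschitz on this interval.

Let $\tau(\xi)=\langle z,\xi\rangle/Q$, which lies in $[0,m-1/Q]$, and define $g(\xi)=H(\xi,\tau(\xi))$. Each factor $(\tau-i)/(3m-i)$ has norm at most $(m+i)/(3m-i)\le1$. Therefore $\|g\|\le1$, and clearly $g(0)=P(0)$. The sign condition on $P$ has two consequences.

* If $\langle z,\xi\rangle\equiv0\pmod Q$, take $t=\tau(\xi)$. Every $\xi'$ with $t$ ones gives $\langle w,\zeta\rangle=0$, so $g(\xi)\ge0$.
* If $\langle z,\xi\rangle\equiv-1\pmod Q$, take $t=\tau(\xi)+1/Q$. Every $\xi'$ with $t$ ones gives $\langle w,\zeta\rangle=-1$. Thus $H(\xi,t)\le0$, and so $g(\xi)\le1/Q$.

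*Bounding the mean.* Let the entries of $\xi$ be independent Bernoulli variables with mean $\rho\in[1/24,1/12]$, and let $\omega=\exp(2\pi\sqrt{-1}/Q)$. We have $\rho\le|1-\rho+\rho\omega^j|$ for every integer $j$, and
$$|1-\rho+\rho\omega^j|^2=1-2\rho(1-\rho)\big(1-\cos(2\pi j/Q)\big).$$
For every $S$ and every $a\not\equiv0\pmod Q$, the bound (5) therefore gives
$$\big|\mathbb E\,\xi_S\,\omega^{a\langle z,\xi\rangle}\big|\le\prod_{i=1}^m|1-\rho+\rho\omega^{az_i}|\le e^{-\rho(1-\rho)m/2}\le e^{-m/51}\le Q^{-2}.$$
Expanding the indicator of a residue class in characters, we obtain for every function $f$ and residue $s$ that
$$\big|\,Q\,\mathbb E\big[f(\xi)\mathbf 1\{\langle z,\xi\rangle\equiv s\}\big]-\mathbb Ef(\xi)\,\big|\le\|f\|/Q.$$
The choice $f=g$, $s=0$ shows that $\mathbb Eg\ge-1/Q$. The choice $f=g-1/Q$, $s=-1$ shows that $\mathbb Eg\le3/Q$. Thus the function $G(\rho):=\mathbb Eg(\xi)$ satisfies
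$$|G(\rho)|\le3/Q\le12^{-k}\qquad\text{for all }\rho\in[1/24,1/12].$$

*Extrapolating to the origin.* This step is an elementary case of the estimates of Borwein, Erdélyi and Kós [BEK99]. The function $G$ is a polynomial whose coefficients have absolute sum at most one, and $G(0)=g(0)=P(0)$. Its truncation $G_k$ to degree $k$ is therefore bounded by $2\cdot12^{-k}$ on $[1/24,1/12]$.

The increasing affine map from this interval onto $[-1,1]$ sends $0$ to $-3$. By the extremal property of the Chebyshev polynomial $T_k$,
$$P(0)=G_k(0)\le T_k(3)\cdot2\cdot12^{-k}\le6^k\cdot2\cdot12^{-k}=2^{1-k}.$$
This completes the proof. ∎

## 5 Discussion and future work

The sign-rank limit on single-vector retrieval depends on how the vectors are compared. It applies to the even norms and to $\ell_\infty$, while every other $\ell_p$ distance can be exponentially more compact. For odd $p$, this added power increases the VC dimension by only a factor of order $\log d$.

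Our separations concern exact reproduction of the relevance matrix, and the hard instance does not survive a constant error rate. Hashing each symbol in (3) to $\lceil n/\epsilon\rceil$ values, as in [AW17], gives a dot product of dimension $O(n^2/\epsilon)$ that misclassifies any fixed pair with probability at most $\epsilon$. Our results also do not address whether training finds the compact models.

Two quantitative questions remain. With unrestricted precision, the cost of replacing $\ell_1^d$ by a dot product lies between $2^{\Omega(\sqrt d)}$ and $2^{O(d)}$. The upper bound follows from the isometric embedding of $\ell_1^d$ into $\ell_\infty^{2^d}$, and we do not know the correct exponent. We also do not know whether the lower bound of Theorem 3 is tight for non-integer $p$.

## References

[AAE+24] N. Alon, D. Avdiukhin, D. Elboim, O. Fischer, and G. Yaroslavtsev. Optimal sample complexity of contrastive learning. In *ICLR*, 2024.

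[ACFY24] D. Avdiukhin, V. Chatziafratis, O. Fischer, and G. Yaroslavtsev. Embedding dimension of contrastive learning and $k$-nearest neighbors. In *NeurIPS*, 2024.

[AW17] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *STOC*, 2017.

[BEK99] P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on $[0,1]$. *Proceedings of the London Mathematical Society*, 79, 1999.

[BES02] S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3, 2002.

[BL05] Y. Bilu and N. Linial. Monotone maps, sphericity and bounded second eigenvalue. *Journal of Combinatorial Theory, Series B*, 95, 2005.

[BUG+13] A. Bordes, N. Usunier, A. García-Durán, J. Weston, and O. Yakhnenko. Translating embeddings for modeling multi-relational data. In *NIPS*, 2013.

[CM18] A. Chattopadhyay and N. Mande. A short list of equalities induces large sign rank. In *FOCS*, 2018.

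[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

[GJ95] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[GR87] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *Journal of Computational Physics*, 73, 1987.

[HLZ+17] X. He, L. Liao, H. Zhang, L. Nie, X. Hu, and T.-S. Chua. Neural collaborative filtering. In *WWW*, 2017.

[HYC+17] C.-K. Hsieh, L. Yang, Y. Cui, T.-Y. Lin, S. Belongie, and D. Estrin. Collaborative metric learning. In *WWW*, 2017.

[Maa94] W. Maass. Neural nets with superlinear VC-dimension. *Neural Computation*, 6, 1994.

[MCPZ13] J. Martens, A. Chattopadhyay, T. Pitassi, and R. Zemel. On the representational efficiency of restricted Boltzmann machines. In *NIPS*, 2013.

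[MP69] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[RKZA20] S. Rendle, W. Krichene, L. Zhang, and J. Anderson. Neural collaborative filtering vs. matrix factorization revisited. In *RecSys*, 2020.

[Rud76] W. Rudin. $L^p$-isometries and equimeasurability. *Indiana University Mathematics Journal*, 25, 1976.

[Sau72] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

[She21] A. Sherstov. The hardest halfspace. *Computational Complexity*, 30, 2021.

[TZRS23] D. Taha, W. Zhao, J. M. Riestenberg, and M. Strube. Normed spaces for graph embedding. arXiv:2312.01502, 2023.

[WBNL25] O. Weller, M. Boratko, I. Naim, and J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
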